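\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\newcommand{\BLTN}{\text{BLTN}}
\newcommand{\OPT}{\text{OPT-OFF}}

\begin{document}
\title{Renting Edge Resources: A Short Proof and a Correction of the
Better-Late-than-Never Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof and a Correction of the BLTN Bound}
\institute{}
\maketitle

\begin{abstract}
A service provider rents edge computation at a low or a high level in each
time-slot, and pays for rent, for latency and for switching. Madnaik, Moharir
and Karamchandani state an upper bound on the competitive ratio of their policy
Better-Late-than-Never (BLTN), and a lower bound for all deterministic online
policies. They derive the upper bound from thirteen lemmas. We obtain the same
constant from two counting arguments that use no structural property of the
offline optimum. The original statement needs a correction, since it fails on a
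sequence of two time-slots. We prove it exactly when BLTN and the optimum both
end at the low level, and up to an additive constant on every sequence. We also
prove a corrected ratio for all finite sequences, which equals the stated one
under an explicit condition on the parameters. The lower bound is proved as
stated. Finally, we shorten and sharpen the analysis of i.i.d.\ arrivals, for
unequal mean costs at the two levels and a long enough horizon.
\end{abstract}

\section{Introduction}

An edge server answers requests quickly, but it can answer only as many as its
rented computation power allows. The others go to the cloud and suffer a delay.
Renting more power reduces the delay and raises the rent, and every change of
contract has a price. The provider has to balance these costs without knowing
future demand.

Madnaik, Moharir and Karamchandani \cite{MMK} study this problem with two
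levels of computation power. Their policy, Better-Late-than-Never (BLTN),
changes level as soon as a round trip to the other level would have paid off in
hindsight. Their main result \cite[Theorem~1]{MMK} bounds the competitive ratio
of BLTN by an explicit constant $\rho_0$, and bounds from below the ratio of
every deterministic online policy. This paper gives a short proof of that
result, with one necessary correction.

\subsection{Our Contributions}

The proof in \cite{MMK} cuts time at the switches of the offline optimum, and
most of its thirteen lemmas serve to show that the switches of BLTN interlace
with these. We show that interlacing is not needed. Compare BLTN with an
\emph{arbitrary} schedule. Each interval on which the two disagree uses up two
switches, and costs BLTN little more than the price of two switches. The number
of switches of the other schedule therefore cancels out of the comparison. The
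constant $\rho_0$ follows from this observation and a direct lower bound on the
cost of any schedule.

We do not prove the upper bound literally as printed, for all finite sequences
and all parameters, because in that form it is false
(Section~\ref{sec:example}). We prove it with the same constant $\rho_0$ when
BLTN and the optimum both end at the low level, and with an additive constant
otherwise (Theorem~\ref{thm:main}(a)). For all finite sequences and with no
additive constant, we prove the ratio $\max\{\rho_0,\rho_1\}$, where the
explicit term $\rho_1$ accounts for the end of the sequence
(Theorem~\ref{thm:strict}). The lower bound needs no correction
(Theorem~\ref{thm:main}(b)). The two facts about BLTN that we use also give the
guarantee of \cite{MMK} for i.i.d.\ arrivals, for unequal mean costs and a long
enough horizon (Theorem~\ref{thm:iid}).

\subsection{Related Work}

The closest work is \cite{MMK}, from which we take the model, the policy and
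the bounds to be proved. It builds on the RetroRenting policy of Narayana,
Moharir and Karamchandani \cite{NMK}.

The problem is close to a two-state metrical task system \cite{BLS}, although
in a task system the costs of a slot are seen before the state is chosen. Azar,
Feige and Nath \cite{AFN} show that a two-state work function algorithm repeats
the migrations of the offline optimum. Lu et al.\ \cite{LTCCL} and Zhai, Chau
and Chen \cite{ZCC} analyze CHASE, a threshold rule much like BLTN, by first
describing the optimum on ``critical segments''. All these analyses rely on the
structure of the optimum, which is the step we remove.

Several of our ingredients are known. The division of a schedule's cost into
three parts in Lemma~\ref{lem:cost} appears in \cite{AFN}. Bounding the offline
cost on phases defined by the online policy is a standard device, used for
paging by Sleator and Tarjan \cite{ST}. Our lower bound uses the adversary of
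\cite{BLS}, who always penalizes the current state, together with the
comparison schedule of \cite{MMK}. The use of Hoeffding's inequality for
i.i.d.\ arrivals follows \cite{MMK,NMK}.

\section{Setting}

In time-slot $t=1,\dots,T$, a number $x_t\in\{0,1,2,\dots\}$ of requests
arrives. A \emph{schedule} is a sequence of levels $r_1,\dots,r_T\in\{L,H\}$.
Every schedule starts from $r_0=L$. An online policy chooses $r_t$ knowing only
$x_1,\dots,x_{t-1}$.

\subsection{Cost Model and Constraints}

The two levels have rents $0\le c_L<c_H$ and integer capacities
$0<\kappa_L<\kappa_H$. Each request beyond the capacity costs one unit. The
\emph{running cost} of slot $t$ at the two levels is thus
\[
L_t=c_L+(x_t-\kappa_L)^+,\qquad H_t=c_H+(x_t-\kappa_H)^+ .
\]
In addition, a schedule pays $W_{LH}\ge0$ in slot $t$ if $(r_{t-1},r_t)=(L,H)$,
and $W_{HL}\ge0$ if $(r_{t-1},r_t)=(H,L)$. A switch to $L$ and the preceding
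switch to $H$ form a \emph{round trip}, which costs $W=W_{LH}+W_{HL}>0$.

Let $\Delta\kappa=\kappa_H-\kappa_L$ and $\Delta c=c_H-c_L$. As in \cite{MMK},
we assume $\Delta\kappa>\Delta c$ throughout. Put
\[
p=\Delta\kappa-\Delta c,\qquad q=\Delta c,\qquad\text{so that}\quad
p+q=\Delta\kappa,\quad -q\le L_t-H_t\le p .
\]
The \emph{loss} of level $L$ on an interval $I$ of slots is
$\sum_{t\in I}(L_t-H_t)$, and the loss of level $H$ is
$\sum_{t\in I}(H_t-L_t)$. In one slot, $L$ loses at most $p$ and $H$ loses at
most $q$.

\subsection{Performance Metrics}

Let $C^{\mathcal P}$ be the total cost of a policy $\mathcal P$, and let
OPT-OFF be a cheapest schedule for the given arrivals. The competitive ratio
$\rho^{\mathcal P}$ is the least $\rho\le\infty$ such that
$C^{\mathcal P}\le\rho\,C^{\OPT}$ on every finite arrival sequence. For
i.i.d.\ arrivals, $\sigma^{\mathcal P}(T)$ is $\mathbb E[C^{\mathcal P}]$
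divided by the least expected cost of an online policy that knows the arrival
distribution.

\section{Policy}

\subsection{Better Late than Never (BLTN)}

BLTN \cite[Algorithm~1]{MMK} starts with $r_1=L$ and a counter equal to $0$.
After each slot it adds to the counter the loss of its current level in that
slot, and replaces a negative result by $0$. If the counter now exceeds $W$,
then BLTN changes level for the next slot and resets the counter.

A \emph{phase} is a maximal interval of slots in which BLTN keeps one level.
Every phase but the last is called \emph{finished}. The loss of an interval
inside a phase means the loss of that phase's level. By induction, the value
compared with $W$ after slot $t$ is the largest loss of a possibly empty
interval that ends at $t$ and lies in the current phase. This gives the only
two facts about BLTN that our upper bounds need.
\begin{itemize}
\item[(F1)] An interval inside a phase has loss at most $W$, unless it contains
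the last slot of the phase. That slot can add an \emph{overshoot} of at most
$p$ in an $L$-phase, and at most $q$ in an $H$-phase.
\item[(F2)] Every finished phase ends with an interval of loss at least $W$.
\end{itemize}

\subsection{An Illustration}\label{sec:example}

Take $c_L=1$, $c_H=2$, $\kappa_L=1$, $\kappa_H=201$, $W_{LH}=W_{HL}=10$ and the
arrivals $(0,201)$. BLTN stays at $L$ and pays $1+201=202$. The schedule
$(L,H)$ pays $1+10+2=13$. Hence $\rho^{\BLTN}\ge202/13>15$.

The bound claimed in \cite[Theorem~1(a)]{MMK} is the constant $\rho_0$ defined
below, which is less than $3+\Delta\kappa/W=13$. So that claim fails here. Its
proof applies a lower bound on the optimal cost of a complete frame to the last
frame, which may be incomplete.

\section{Main Results and Discussion}

Define
\[
A=2W+\Delta\kappa,\qquad
B=W\Big(1+\frac{c_H}{\Delta\kappa-\Delta c}+\frac{c_L}{\Delta c}\Big),\qquad
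\rho_0=1+\frac AB .
\]
We begin with the two bounds of \cite[Theorem~1]{MMK}.

\begin{theorem}\label{thm:main}
Let $\Delta\kappa>\Delta c$.
\begin{enumerate}
\item[(a)] On every finite arrival sequence,
$C^{\BLTN}\le\rho_0\,C^{\OPT}+A$. If BLTN and OPT-OFF both end at level $L$,
then $C^{\BLTN}\le\rho_0\,C^{\OPT}$.
\item[(b)] Every deterministic online policy $\mathcal P$ satisfies
\[
\rho^{\mathcal P}\ge\min\Big\{\frac{\Delta\kappa+c_L}{c_H},\ \frac{c_H}{c_L},\
\frac{\Delta\kappa+c_L+c_H+W}{c_H+c_L+W}\Big\},
\]
where $c_H/c_L=\infty$ if $c_L=0$.
\end{enumerate}
\end{theorem}

Thus BLTN is $\rho_0$-competitive in the customary sense, which allows an
additive constant. The next theorem gives a ratio with no additive constant.
Define
\[
A'=W+p,\qquad B'=W_{LH}+\frac{c_HW}{p},\qquad \rho_1=1+\frac{A'}{B'} .
\]

\begin{theorem}\label{thm:strict}
If $\Delta\kappa>\Delta c$, then $\rho^{\BLTN}\le\max\{\rho_0,\rho_1\}$. In
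particular, the bound $\rho^{\BLTN}\le\rho_0$ holds whenever $A'/B'\le A/B$.
\end{theorem}

The condition holds for the default simulation parameters of \cite{MMK}, where
$A'/B'=7/39$ and $A/B=1/3$. In general a term like $\rho_1$ is necessary. Let
$k=\lfloor W/p\rfloor+1$, and send $\kappa_H$ requests in each of $k+1$ slots.
The schedule that always uses $H$ pays $W_{LH}+(k+1)c_H\le B'+2c_H$, and BLTN
pays $kp>W$ more. Hence $\rho^{\BLTN}>1+W/(B'+2c_H)$.

We turn to stochastic arrivals.

\begin{theorem}\label{thm:iid}
Let $\Delta\kappa>\Delta c$, and let the arrivals be i.i.d.\ with finite mean.
Suppose that $\delta=\mathbb E[L_t-H_t]\ne0$ and
$\bar c=\min\{\mathbb E L_t,\mathbb E H_t\}>0$. Put $s=q$ if $\delta>0$ and
$s=p$ if $\delta<0$, and put $\gamma=\exp(-2\delta^2/(\Delta\kappa)^2)$. For
every $\lambda>1$ with $m=\lceil\lambda W/|\delta|\rceil\le T$,
\[
\sigma^{\BLTN}(T)\le1+\frac{(W+|\delta|)\big(m+(T-m)\pi\big)}{T\bar c},
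\qquad
\pi=\frac{\gamma^{W/s}}{1-\gamma}+\gamma^{(\lambda-1)^2W/(\lambda|\delta|)} .
\]
\end{theorem}

The expression in \cite[Theorem~2]{MMK} is the same, except that the first term
of $\pi$ is multiplied there by $2m$.

\section{Conclusion}

The constant $\rho_0$ compares two amounts per round trip of BLTN: an excess of
at most $A$ over any schedule, and a cost of at least $B$ that no schedule can
avoid. Both come from counting. Only the slots after the last round trip can
spoil the ratio, and they are paid for either by an additive constant or by the
term $\rho_1$.

\section*{Appendix}

\section{Proof Outlines}

For Theorem~\ref{thm:main}(a), we bound the excess cost of BLTN from above and
the cost of any schedule from below, both in terms of the number of round trips
of BLTN. For Theorem~\ref{thm:main}(b), we compare a policy with the schedule
that always uses the opposite level. Theorem~\ref{thm:strict} adds to the two
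counts the contribution of the final slots. For Theorem~\ref{thm:iid}, we
charge all excess cost to the slots spent at the level with the higher mean
cost.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Fix the arrivals. Let $r$ be the schedule of BLTN and let $r^*$ be any
schedule. Denote their costs by $C$ and $C^*$, and their numbers of round trips
by $N$ and $N^*$. A \emph{cycle} is an $L$-phase followed by a finished
$H$-phase. The horizon consists of $N$ cycles and a \emph{tail}, which is an
$L$-phase possibly followed by an $H$-phase.

\begin{lemma}\label{lem:excess}
We have $C-C^*\le(N+1)A$. If $r_T=r^*_T=L$, then $C-C^*\le NA$.
\end{lemma}

\begin{proof}
A \emph{gap} is a maximal interval inside a phase on which $r^*_t\ne r_t$. The
running cost of $r$ minus that of $r^*$ is the total loss of the gaps.

Since $r_0=r_0^*$, each gap is opened by a switch of one of the schedules.
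Unless it contains slot $T$, it is also closed by one. No switch is needed
twice, because both schedules switch when one gap directly follows another.
Hence
\begin{equation}\label{eq:gaps}
2\cdot\#\{\text{gaps}\}\le
\#\{\text{switches of }r\}+\#\{\text{switches of }r^*\}+1 .
\end{equation}

Suppose that $r_T=r_T^*=L$. There are $2N+2N^*$ switches, and so at most
$N+N^*$ gaps. By (F1), each gap has loss at most $W$, apart from at most one
overshoot per phase. The overshoots total at most $p+q=\Delta\kappa$ in each
cycle. There is none in the tail, which is a single phase whose last slot lies
in no gap. Adding the switch costs gives
\[
C-C^*\le(N+N^*)W+N\Delta\kappa+(N-N^*)W=NA .
\]

For any other ending, \eqref{eq:gaps} allows one more gap, the overshoots in
the tail total at most $\Delta\kappa$, and BLTN makes at most one more switch.
These add at most $W+\Delta\kappa+W_{LH}\le A$. \qed
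\end{proof}

\begin{lemma}\label{lem:cost}
We have $C^*\ge NB$.
\end{lemma}

\begin{proof}
Split the cost of $r^*$ in each slot into three nonnegative parts: the
\emph{base} $\min\{L_t,H_t\}$, the \emph{waste} (the rest of the running cost),
and the switch cost.

If level $L$ has loss $e\ge0$ on an interval, then at least $e/p$ of its slots
have $L_t>H_t$, and each of these has base $H_t\ge c_H$. The same argument
applies to level $H$. Thus
\begin{equation}\label{eq:base}
\text{the base of an interval is at least }
\begin{cases}
c_He/p&\text{if $L$ has loss $e$ on it,}\\
c_Le/q&\text{if $H$ has loss $e$ on it.}
\end{cases}
\end{equation}
By (F2), each cycle therefore has base at least $c_HW/p+c_LW/q$.

Each cycle accounts for a further $W$. If $r^*$ agrees with $r$ throughout one
of the two phases, then it wastes at least $W$ there, by (F2). Otherwise $r^*$
is at $H$ somewhere in the $L$-phase and at $L$ somewhere in the $H$-phase, so
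it completes a round trip inside the cycle. Different cycles give different
round trips. Summing over the cycles proves the lemma. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(a)]
Take $r^*$ to be OPT-OFF. Lemma~\ref{lem:cost} gives $NA\le(A/B)C^*$.
Substitute this in Lemma~\ref{lem:excess}. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

\begin{proof}
Let $\eta$ be the stated minimum. For $T$ slots, send $\kappa_H$ requests when
$\mathcal P$ is at $L$ and none when it is at $H$. This defines a fixed
sequence, since $\mathcal P$ is deterministic. Suppose that $\mathcal P$ spends
$\ell$ slots at $L$ and $h$ slots at $H$, and makes $n$ round trips. Then
$n\le\min\{\ell,h\}$. The schedule that uses the opposite level in every slot
switches to $H$ at most $n+1$ times, so it pays at most $(n+1)W$ for switching.
Therefore
\begin{align*}
C^{\mathcal P}&\ge(\ell-n)(\Delta\kappa+c_L)+(h-n)c_H
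 +n(\Delta\kappa+c_L+c_H+W),\\
C^{\OPT}-W&\le(\ell-n)c_H+(h-n)c_L+n(c_H+c_L+W).
\end{align*}
Comparing term by term gives $C^{\OPT}\le C^{\mathcal P}/\eta+W$. Since
$C^{\mathcal P}\ge Tc_H$, letting $T\to\infty$ yields
$\rho^{\mathcal P}\ge\eta$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:strict}}

\begin{proof}
Let $r^*$ be OPT-OFF and $\theta=\max\{A/B,A'/B'\}$. By
Theorem~\ref{thm:main}(a), we may assume $(r_T,r^*_T)\ne(L,L)$. If
$r_T\ne r_T^*$, let $e$ be the positive part of the loss of the gap that
contains $T$. We claim that
\[
C-C^*\le NA+\alpha,\qquad C^*\ge NB+\beta,
\]
with the values below. The ranges of $e$ come from (F1).
\[
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{7pt}
\begin{array}{c|c|c|c}
(r_T,r^*_T)&\alpha&\beta&\text{range of }e\\ \hline
(H,H)&W+p&W_{LH}+c_HW/p&\\
(L,H)&e&W_{LH}+c_He/p&[0,W+p]\\
(H,L)&W+p+e&W+c_HW/p+c_Le/q&[0,W+q]
\end{array}
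\]

For $\alpha$, recall that there are at most $N+N^*+1$ gaps. The term $NA$
accounts for $W$ for each of $N+N^*$ gaps, for the overshoots in the cycles,
and for all round trips. In the first row there remain $W$ for one more gap and
the overshoot $p$ of the tail's $L$-phase, as no gap contains $T$. In the
second row only the last gap remains. In the third row there remain the last
gap, the overshoot $p$, and the last switch of BLTN, which costs at most $W$.
In the first row that switch is cancelled by the last switch of $r^*$.

For $\beta$, recall that Lemma~\ref{lem:cost} used only the slots of the cycles
and the round trips completed in them. If $r_T^*=H$, the last switch of $r^*$
adds $W_{LH}$. If $r_T=H$, the tail contains a finished $L$-phase, whose base
adds $c_HW/p$. The terms in $e$ come from \eqref{eq:base} applied to the last
gap, which in the third row lies after that $L$-phase. Also in the third row,
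$r^*$ either stays at $L$ throughout that phase or completes a round trip in
the tail, and either adds $W$. This proves the claim.

It remains to check that $\alpha\le\theta\beta$. In the first row
$(\alpha,\beta)=(A',B')$. In the other rows both sides are affine in $e$, so
the endpoints suffice. In the second row they give $\alpha=0$, and $\alpha=A'$
with $\beta\ge B'$. In the third they give $\alpha=A'$ with $\beta\ge B'$, and
$\alpha=A$ with $\beta\ge B$. Hence $C-C^*\le\theta C^*$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:iid}}

We use Hoeffding's inequality \cite{Hoe}: if $S$ is a sum of $k$ independent
variables, each confined to an interval of length $\Delta\kappa$, then
$\mathbb P(S\le\mathbb ES-z)\le\exp(-2z^2/(k(\Delta\kappa)^2))$ for $z\ge0$.

\begin{proof}
Call the level with the larger mean running cost \emph{bad}, and call a slot
bad if BLTN uses that level in it. The level of an online policy in slot $t$ is
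independent of $x_t$. So every online policy has expected cost at least
$T\bar c$, and the expected running cost of BLTN in slot $t$ is
$\bar c+|\delta|\,\mathbb P(t\text{ is bad})$. Every switch of BLTN is adjacent
to a bad slot, and the switches adjacent to one slot cost at most $W$ together.
Hence
\[
\mathbb E[C^{\BLTN}]\le T\bar c+(W+|\delta|)\sum_{t=1}^T
\mathbb P(t\text{ is bad}),
\]
and it suffices to show that $\mathbb P(t\text{ is bad})\le\pi$ for $t>m$.

Let $S_k$ be the loss of the bad level on the slots $t-k,\dots,t-1$, so that
$\mathbb ES_k=k|\delta|$. Suppose that $t$ is bad. By (F1), the part of its
phase before $t$ has loss at most $W$. If this is the first phase, then
$S_{t-1}\le W\le(t-1)|\delta|/\lambda$. Otherwise, by (F2), the previous phase
ends with an interval on which the other level loses at least $W$. That
interval has at least $W/s$ slots, so $S_k\le0$ for some $k\ge W/s$. By the
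union bound and Hoeffding's inequality,
\[
\mathbb P(t\text{ is bad})\le\sum_{k\ge W/s}\gamma^k
+\gamma^{(t-1)(1-1/\lambda)^2}\le\pi,
\]
where the last step uses $t-1\ge\lambda W/|\delta|$. \qed
\end{proof}

\end{document}
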